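\documentclass[a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\clip}{clip}
\newcommand{\E}{\mathsf E}
\newcommand{\cH}{\mathcal H}
\newcommand{\RS}{\operatorname{RS}}
\newcommand{\Reg}{\operatorname{Reg}}

\begin{document}

\title{Reweighted sketch algorithm with log-determinant regret\\ for online multi-kernel learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We construct a deterministic polynomial-time algorithm for online least squares regression with a dictionary of $N$ kernels and adversarial data. It competes with the $R$-balls in the reproducing kernel Hilbert spaces of all convex combinations of the kernels. Its regret is $O\big(Y^2+\inf_{\lambda>0}\{\lambda R^2\ln^2(2N)+Y^2\Gamma_T(\lambda)\}\big)$, where $Y$ bounds the labels and $\Gamma_T(\lambda)$ is the largest value of $\ln\det(I+K/\lambda)$ over the Gram matrices $K$ of these combinations. The factor $\ln^2(2N)$ has the best possible order, and the whole bound is optimal up to logarithms for every dictionary of normalized kernels and every input sequence. For translation invariant kernels we give a random feature version with amortized cost $O(NT\ln T)$ per round. The double Vovk-Azoury-Warmuth algorithm of Rokhlin and Gurtovaya costs $O(NT)$ per round and guarantees the regret $O(T^{1/2}\ln T)$ against the individual kernels. Our bound covers all their mixtures, and its exponent of $T$ is below $1/2$ if the inputs are bounded and the spectral measures have a bounded moment of some positive order.
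\end{abstract}

\section{Introduction}\label{sec:1}
Online least squares regression in a single reproducing kernel Hilbert space (RKHS) $\cH$ is well understood. If the labels are bounded by $Y$, then the kernel version \cite{GKV} of the Vovk-Azoury-Warmuth (VAW) algorithm \cite{Vovk,AW} has regret at most
\begin{equation}\label{eq:vaw}
\lambda\|f\|_{\cH}^2+Y^2\ln\det(I+K/\lambda)
\end{equation}
against any $f\in\cH$. Here $K$ is the Gram matrix of the $T$ inputs and $\lambda$ is the regularization parameter. After tuning, this bound is $O(T^{1/2})$ for any bounded kernel, and it is much smaller if the eigenvalues of $K$ decay. Cheaper algorithms with similar guarantees were developed in \cite{CLV,JGR,LL}. Dynamic regret for a single kernel was studied in \cite{Rokhlin,RK}.

When the appropriate kernel is unknown, one works with a dictionary $k_1,\dots,k_N$. Online methods of this kind, based on random Fourier features \cite{RR}, were proposed in \cite{SHL,SCG}. Our starting point is the VAW$^2$ algorithm of Rokhlin and Gurtovaya \cite{RG}. It runs VAW on about $T^{1/2}$ random features of each kernel, and merges the $N$ forecasts by one more copy of VAW. Their main result \cite[Theorem 2]{RG} bounds the expected regret by $O((R^2+Y^2\ln T)\sqrt T)$ at the cost of $O(NT)$ operations per round. The comparator must lie in the $R$-ball of one of the $N$ spaces, and the bound does not benefit from eigenvalue decay.

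The customary goal of multi-kernel learning is broader: to compete with the $R$-balls of all convex combinations $k_\mu=\sum_j\mu_jk_j$ \cite{MP}. Let $\Gamma_T(\lambda)$ be the maximum over $\mu$ of the log-determinant in (\ref{eq:vaw}). Three standard approaches are available. Mirror descent with a group norm \cite{KST} gives the order $\sqrt{T\ln N}$ regardless of the spectra (see also \cite{GY} for kernels of rank one). VAW with the averaged kernel gives $\lambda NR^2+Y^2\Gamma_T(\lambda)$, which is polynomial in $N$. Aggregation of VAW forecasters over a grid of vectors $\mu$ does not run in polynomial time. For i.i.d.\ data, fast rates were obtained in \cite{KB,Suzuki} under restrictions on the correlation between the kernels.

In this paper we obtain in polynomial time, for arbitrary kernels and adversarial data, the regret bound
\begin{equation}\label{eq:main}
C\Big(Y^2+\inf_{\lambda>0}\big\{\lambda R^2\ln^2(2N)+Y^2\Gamma_T(\lambda)\big\}\Big)
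\end{equation}
against all convex combinations, with an absolute constant $C$. Thus the factor $N$ in the bound for the averaged kernel is replaced by $\ln^2(2N)$. We show that no factor of smaller order is possible. To our knowledge, no efficient algorithm with a log-determinant bound and polylogarithmic dependence on $N$ was known for this problem.

The main difficulty is that suitable kernel weights depend on future inputs. If they are raised in the course of learning, then the regularization weakens and the usual analysis of VAW fails. We use a forecaster whose regret inequality holds under arbitrary changes of the weights, together with a sketch whose analysis tolerates increasing weights.

Section \ref{sec:2} fixes the notation and collects the facts that we need about random features. In Section \ref{sec:3} we describe the algorithm and prove (\ref{eq:main}) (Theorem \ref{th:1}). We then bring its cost to within a factor $\ln T$ of the cost of VAW$^2$ (Theorem \ref{th:2}), and remove the need to know $Y$ (Theorem \ref{th:3}). Section \ref{sec:4} contains explicit rates and two lower bounds (Theorems \ref{th:4} and \ref{th:5}). Open questions are listed in Section \ref{sec:5}.

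\section{Preliminaries}\label{sec:2}
In round $t$ the learner receives $x_t\in\mathcal X$, predicts $\widehat y_t$, and observes $y_t\in[-Y,Y]$. The regret against a function $f$ is
\[
\Reg_T(f)=\sum_{t=1}^T(y_t-\widehat y_t)^2-\sum_{t=1}^T(y_t-f(x_t))^2 .
\]
This is twice the quantity used in \cite{RG}. The letter $C$ denotes absolute constants. Running time is measured in operations with real numbers, and the eigendecomposition of an $n\times n$ symmetric matrix is counted as $O(n^3)$.

Let $k_1,\dots,k_N$ be positive semidefinite kernels on $\mathcal X$ with RKHS's $\cH_1,\dots,\cH_N$. On $\cH=\cH_1+\dots+\cH_N$ put
\[
\|f\|_1=\inf\Big\{\sum_{j=1}^N\|f_j\|_{\cH_j}:\ f=\sum_{j=1}^Nf_j,\ f_j\in\cH_j\Big\}.
\]
Let $\Delta$ be the probability simplex in $\mathbb R^N$. For $\mu\in\Delta$, the squared norm in the RKHS of $k_\mu$ is the minimum of $\sum_j\|f_j\|^2_{\cH_j}/\mu_j$ over the decompositions of $f$ with $f_j=0$ whenever $\mu_j=0$ \cite[Proposition 12.27]{Wainwright}. By the Cauchy-Schwarz inequality, the set $\{\|f\|_1\le R\}$ therefore contains the $R$-ball of every $k_\mu$, and in particular the $R$-ball of every $\cH_j$.

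Put $K_j=(k_j(x_s,x_t))_{s,t\le T}$ and $K_\mu=\sum_j\mu_jK_j$. For $\lambda,a>0$ define
\[
\kappa=\log_2(8N),\qquad
\Gamma_T(\lambda)=\max_{\mu\in\Delta}\ln\det\Big(I+\frac{K_\mu}{\lambda}\Big),\qquad
D_T(a)=1+\inf_{\lambda>0}\Big\{\frac{\lambda\kappa^2}{a}+\Gamma_T(\lambda)\Big\}.
\]
The quantity $\Gamma_T(\lambda)$ does not increase when $\lambda$ grows or when some inputs are deleted. Call the kernels \emph{normalized} if $k_j(x,x)=1$ for all $j$ and $x$. In this case $\Gamma_T(\lambda)\le T/\lambda$, and hence
\begin{equation}\label{eq:worst}
D_T(a)\le 1+2\kappa\sqrt{T/a}.
\end{equation}

By a translation invariant kernel on $\mathbb R^d$ we mean
\begin{equation}\label{eq:bochner}
k_j(x,x')=\int\cos\langle\omega,x-x'\rangle\,\Lambda_j(d\omega)=\int\langle\zeta(x;\omega),\zeta(x';\omega)\rangle\,\Lambda_j(d\omega),
\end{equation}
where $\Lambda_j$ is a probability measure and $\zeta(x;\omega)=(\cos\langle\omega,x\rangle,\sin\langle\omega,x\rangle)$. This class contains the translation invariant kernels used in \cite{RG}. By \cite[Theorem 4.21]{SC}, each $f_j\in\cH_j$ has a representation
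\[
f_j(x)=\int\langle\chi_j(\omega),\zeta(x;\omega)\rangle\,\Lambda_j(d\omega),\qquad \int\|\chi_j\|^2\,d\Lambda_j=\|f_j\|_{\cH_j}^2 .
\]
Draw independent $\omega_{ji}\sim\Lambda_j$, $j\le N$, $i\le m$, and put $\Phi_j(x)=m^{-1/2}(\zeta(x;\omega_{ji}))_{i\le m}\in\mathbb R^{2m}$. Let $\widehat K_j$ and $\widehat\Gamma_T$ be the analogues of $K_j$ and $\Gamma_T$ for the kernels $\langle\Phi_j(x),\Phi_j(x')\rangle$.

Part (i) of the next lemma is a variant of \cite[Lemmas 1, 2]{RG}. Part (ii) uses the optimality condition from the theory of $D$-optimal designs \cite{KW}.

\begin{lemma}\label{lem:1}
Let the kernels have the form (\ref{eq:bochner}), and fix $x_1,\dots,x_T$.

(i) Let $f=\sum_jf_j$, $R=\sum_j\|f_j\|_{\cH_j}$ and $\widehat u_j=m^{-1/2}(\chi_j(\omega_{ji}))_{i\le m}$. Then for all $x$ and $y$
\[
\E\Big(y-\sum_j\langle\widehat u_j,\Phi_j(x)\rangle\Big)^2\le (y-f(x))^2+\frac{R^2}{m},\qquad
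\E\Big(\sum_j\|\widehat u_j\|\Big)^2\le R^2 .
\]

(ii) For each $\lambda>0$, with probability at least $1-1/T$,
\[
\widehat\Gamma_T(\lambda)\le 2\Gamma_T(\lambda)+\frac{T\ln(NT)}{\lambda m}.
\]
\end{lemma}
\begin{proof}
(i) The variables $\langle\widehat u_j,\Phi_j(x)\rangle$ are independent and have means $f_j(x)$. Since $\|\zeta\|=1$, their variances are at most $\|f_j\|^2_{\cH_j}/m$. This gives the first inequality. The second one follows from $\E\|\widehat u_j\|^2=\|f_j\|_{\cH_j}^2$ and the Minkowski inequality.

(ii) Let $\mu^*$ attain the maximum in $\Gamma_T(\lambda)$, and put $A=\lambda I+K_{\mu^*}$. The derivative of the log-determinant at $\mu^*$ towards each vertex of $\Delta$ is non-positive. Together with $z/(1+z)\le\ln(1+z)$ this gives
\[
\tr(A^{-1}K_j)\le d_0:=\tr(A^{-1}K_{\mu^*})\le\Gamma_T(\lambda).
\]
By the concavity of $\ln\det$, for every $\mu\in\Delta$,
\begin{equation}\label{eq:tangent}
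\ln\det(I+\widehat K_\mu/\lambda)\le\Gamma_T(\lambda)+\tr\big(A^{-1}(\widehat K_\mu-K_{\mu^*})\big)\le\Gamma_T(\lambda)-d_0+\max_j\tr(A^{-1}\widehat K_j).
\end{equation}
The matrix $\widehat K_j$ is an average of $m$ i.i.d.\ positive semidefinite matrices with trace $T$ and mean $K_j$. Hence $X_j=(\lambda m/T)\tr(A^{-1}\widehat K_j)$ is a sum of $m$ independent variables with values in $[0,1]$, and $\E X_j\le\lambda md_0/T$. Since $e^z\le1+2z$ on $[0,1]$, we have $\E e^{X_j}\le\exp(2\lambda md_0/T)$. By the Markov inequality,
\[
\mathsf P\Big(\tr(A^{-1}\widehat K_j)>2d_0+\frac{T\ln(NT)}{\lambda m}\Big)\le\frac1{NT}.
\]
Take the union over $j$ and apply (\ref{eq:tangent}).
\end{proof}

We will use two classical regret bounds. First, let $\xi_t$ be vectors in a Hilbert space, let $v_1=0$, and let $v_{t+1}$ be the projection of $v_t+\gamma\xi_t$ onto the unit ball. Then \cite{Zinkevich}
\begin{equation}\label{eq:ogd}
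\Big\|\sum_t\xi_t\Big\|-\sum_t\langle v_t,\xi_t\rangle\le\frac1{2\gamma}+\frac\gamma2\sum_t\|\xi_t\|^2 .
\end{equation}
Second, let experts predict $\widehat y_{t,i}\in[-Y,Y]$, and let $\pi_i>0$, $\sum_i\pi_i\le1$. The exponentially weighted average (EWA) forecaster with initial weights $\pi_i$ and learning rate $1/(8Y^2)$ satisfies
\begin{equation}\label{eq:ewa}
\sum_t(y_t-\widehat y_t)^2\le\sum_t(y_t-\widehat y_{t,i})^2+8Y^2\ln(1/\pi_i)
\end{equation}
for each $i$, by the exp-concavity of the square loss \cite[Section 3.3]{CBL}.

\section{Main results}\label{sec:3}
To treat exact kernels and random features together, consider Hilbert spaces $E_1,\dots,E_N$ and feature vectors $\phi_t=(\phi_{t,j})_{j\le N}$ in $E=E_1\oplus\dots\oplus E_N$. For $u\in E$ put $\|u\|_1=\sum_j\|u_j\|$. For a list $Z=(z_1,\dots,z_n)$ of elements of $E$ and weights $\nu\in\mathbb R_+^N$ put
\[
Zu=(\langle z_i,u\rangle)_{i\le n},\qquad G_j(Z)=(\langle z_{i,j},z_{i',j}\rangle)_{i,i'\le n},\qquad G_\nu(Z)=\sum_j\nu_jG_j(Z).
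\]
If $Q$ is a matrix with $n$ columns, then $QZ$ denotes the list of the vectors $\sum_{i'}Q_{ii'}z_{i'}$. Thus $(QZ)u=Q(Zu)$ and $G_\nu(QZ)=QG_\nu(Z)Q^\top$. We write $e_n$ for the $n$-th standard basis vector, and $\clip$ for the projection onto $[-Y,Y]$.

The \emph{reweighted sketch} algorithm $\RS(\ell,\lambda)$ has an integer parameter $\ell\ge2$ and a real parameter $\lambda>0$. Put
\[
\tau=4\lambda\ell,\qquad \eta=\frac1{4Y\sqrt\tau},\qquad \gamma=\frac1{2Y\sqrt{\kappa\tau}},\qquad b=Y^2\ell .
\]
The algorithm keeps a list $Z$ and a real vector $q$ of the same length, both initially empty. For each $j$ it keeps a weight $\nu_j$, a counter $c_j$, a direction $v_j\in E_j$ and a wealth $W_j$. Initially $\nu_j=1/(4\lambda N)$, $c_j=0$, $v_j=0$, $W_j=1$. Round $t$ consists of five steps.
\begin{enumerate}
\item \emph{Reweighting.} Append $\phi_t$ to $Z$ as its last element $z_n$, and compute
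\begin{equation}\label{eq:rec}
\beta=(I+G_\nu(Z))^{-1}e_n,\qquad \alpha=e_n-\beta,\qquad h=\alpha_n,\qquad r=\sum_{i=1}^n\beta_iz_i\in E.
\end{equation}
While $c_j+\|r_j\|^2>\tau$ for some $j$, pick one such $j$, double $\nu_j$, set $c_j=0$, and recompute (\ref{eq:rec}). Denote the final values by $\nu_t,\alpha_t,h_t,r_t$. Add $\|r_{t,j}\|^2$ to $c_j$ for every $j$.
\item \emph{Prediction.} Put $w_{t,j}=(b\eta/N)W_jv_j$ and output
\[
\widehat y_t=\clip(\widetilde y_t),\qquad \widetilde y_t=\frac{1}{1-h_t}\Big(\sum_{i<n}\alpha_{t,i}q_i+\langle w_t,r_t\rangle\Big).
\]
Append $\widehat y_t$ to $q$ as its last element $q_n$.
\item \emph{Update.} Observe $y_t$ and put $g_t=y_t-\widehat y_t$. Replace $q$ by $q+g_t\alpha_t$. For every $j$ multiply $W_j$ by $1+\eta g_t\langle v_j,r_{t,j}\rangle$, and then replace $v_j$ by the projection of $v_j+\gamma g_tr_{t,j}$ onto the unit ball.
\item \emph{Compression.} If $n=8\ell$, let $\sigma_1\ge\dots\ge\sigma_n$ be the eigenvalues of $G_\nu(Z)$, with orthonormal eigenvectors $\xi_i$, and let $\delta=\sigma_{4\ell}$. Put $\theta_i=1-\delta/\sigma_i$ if $\sigma_i>\delta$, and $\theta_i=0$ otherwise. Let $Q$ have the rows $\sqrt{\theta_i}\,\xi_i^\top$ with $\theta_i>0$; there are fewer than $4\ell$ of them. Replace $(Z,q)$ by $(QZ,Qq)$.
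\item \emph{Stopping.} If $h_1+\dots+h_t>\ell-1$, halt.
\end{enumerate}

Step 1 produces the decomposition
\begin{equation}\label{eq:dec}
\phi_t=\sum_{i=1}^n\alpha_{t,i}z_i+r_t .
\end{equation}
The numbers $q_i$ estimate the values of the comparator at the vectors $z_i$, and $w_t$ handles the residual $r_t$. A kernel that accumulates a large residual receives a larger weight.

Several ingredients are borrowed. Step 4 is the Frequent Directions sketch \cite{Liberty,GLPW}, which was applied to online learning in \cite{LACL}; here it works in a changing inner product. Raising weights and charging this to the growth of a quadratic energy is familiar from maximum flow algorithms \cite{CKMST}. The pairs $(v_j,W_j)$ combine the separation of direction and magnitude from \cite{CO} with the Prod update \cite{CMS}. The separate treatment of a low-dimensional part and a small residual is in the spirit of \cite{KB,GG}.

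We first show that the residuals of all $N$ kernels remain small, while the total weight grows at most fourfold.

\begin{lemma}\label{lem:2}
During a run of $\RS(\ell,\lambda)$ there are at most $2N$ doublings, and $\sum_j\nu_j\le1/\lambda$ at all times. Moreover, $0\le h_t<1$ and, for every $j$,
\[
\sum_t\|\alpha_t\|^2\le\ell,\qquad \max_t\|r_{t,j}\|^2\le\tau,\qquad \sum_t\|r_{t,j}\|^2\le\kappa\tau .
\]
\end{lemma}
\begin{proof}
Put $A=I+G_\nu(Z)$ and $G_j=G_j(Z)$. In (\ref{eq:rec}) we have $h=1-e_n^\top A^{-1}e_n\in[0,1)$, $\alpha=G_\nu(Z)\beta$ and $\|r_j\|^2=\beta^\top G_j\beta$. Therefore
\begin{equation}\label{eq:energy}
\|\alpha\|^2+\sum_j\nu_j\|r_j\|^2=\alpha^\top(\alpha+\beta)=h .
\end{equation}

Consider a doubling of $\nu_j$, which changes $h$ to $h'$. All other symbols refer to the moment before it. The matrix $B=A^{-1/2}\nu_jG_jA^{-1/2}$ satisfies $0\preceq B\preceq I$, so $I-(I+B)^{-1}\succeq B/2$. Hence
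\[
h'-h=e_n^\top A^{-1/2}\big(I-(I+B)^{-1}\big)A^{-1/2}e_n\ge\tfrac12\nu_j\|r_j\|^2 .
\]
The total weight increases by $\nu_j$, and the doubling condition gives
\begin{equation}\label{eq:charge}
\tau\nu_j<\nu_jc_j+\nu_j\|r_j\|^2\le\nu_jc_j+2(h'-h).
\end{equation}
Sum (\ref{eq:charge}) over all doublings up to some moment of round $t$. Each product $\nu_jc_j$ is a sum of terms $\nu_{s,j}\|r_{s,j}\|^2$ with $s<t$, because $\nu_j$ has not changed since $c_j$ was last reset. No such term is used twice. By (\ref{eq:energy}) and the stopping rule, these products contribute at most $\sum_{s<t}h_s\le\ell-1$. The differences $h'-h$ telescope within each round, so their sum is at most $\sum_{s<t}h_s+1\le\ell$. Consequently,
\[
\sum_j\nu_j\le\frac1{4\lambda}+\frac{3\ell}\tau=\frac1\lambda .
\]

If $\nu_j$ has been doubled $n_j$ times, this means that $\sum_j2^{n_j}\le4N$. Thus $n_j\le\kappa-1$ and $\sum_jn_j\le\sum_j2^{n_j-1}\le2N$. In particular, the loop in step 1 terminates. At the end of step 1 we always have $c_j\le\tau$, and $c_j$ is reset at most $\kappa-1$ times. This proves both bounds for the residuals. Finally, $\sum_t\|\alpha_t\|^2\le\sum_th_t\le\ell$ by (\ref{eq:energy}).
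\end{proof}

To state the regret bound, introduce the function
\[
\psi(Y,U)=Y^2+Y^{1/2}U^{3/2}\le\tfrac54(Y^2+U^2).
\]

\begin{lemma}\label{lem:3}
For every $u\in E$ and every initial segment of a run of $\RS(\ell,\lambda)$,
\[
\sum_t(y_t-\widehat y_t)^2-\sum_t(y_t-\langle u,\phi_t\rangle)^2\le18\,\ell\,\psi(Y,U),\qquad U=\kappa\sqrt{\lambda/\ell}\;\|u\|_1 .
\]
\end{lemma}
\begin{proof}
Put $\varepsilon_t=\langle u,\phi_t\rangle-\widehat y_t$. The regret in round $t$ equals $g_t^2-(g_t-\varepsilon_t)^2=2g_t\varepsilon_t-\varepsilon_t^2$. Let $V_t$ be the value of $\|Zu-q\|^2$ at the end of round $t$, with $V_0=0$.

Consider $Z$ and $q$ just after step 2. Then $\|Zu-q\|^2=V_{t-1}+\varepsilon_t^2$. Since $\alpha_{t,n}=h_t$ and $q_n=\widehat y_t$,
\[
\langle\alpha_t,q\rangle+\langle w_t,r_t\rangle-\widehat y_t=(1-h_t)(\widetilde y_t-\widehat y_t).
\]
Together with (\ref{eq:dec}) this gives
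\[
\varepsilon_t=\langle\alpha_t,Zu-q\rangle+\langle u-w_t,r_t\rangle+(1-h_t)(\widetilde y_t-\widehat y_t).
\]
We have $g_t(\widetilde y_t-\widehat y_t)\le0$, because $|y_t|\le Y$. Compression does not increase the distance between $Zu$ and $q$, because $\|Q\|\le1$. Hence
\begin{align*}
V_t\le\|Zu-q-g_t\alpha_t\|^2&=V_{t-1}+\varepsilon_t^2-2g_t\langle\alpha_t,Zu-q\rangle+g_t^2\|\alpha_t\|^2\\
&\le V_{t-1}-(2g_t\varepsilon_t-\varepsilon_t^2)+2g_t\langle u-w_t,r_t\rangle+g_t^2\|\alpha_t\|^2 .
\end{align*}
Note that the potential $V_t$ does not involve the weights $\nu$. Summing over $t$ and using $|g_t|\le2Y$ and Lemma \ref{lem:2}, we get
\begin{equation}\label{eq:reduction}
\sum_t(2g_t\varepsilon_t-\varepsilon_t^2)\le4b+2\sum_tg_t\langle u-w_t,r_t\rangle .
\end{equation}

It remains to bound the last sum. Let $v_{t,j}$ be the direction used in round $t$, and put $\rho_{t,j}=\eta g_t\langle v_{t,j},r_{t,j}\rangle$ and $S_j=\sum_tg_tr_{t,j}$. Lemma \ref{lem:2} and (\ref{eq:ogd}) yield
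\[
|\rho_{t,j}|\le\frac12,\qquad\sum_t\rho_{t,j}^2\le\frac\kappa4,\qquad \eta\|S_j\|-\sum_t\rho_{t,j}\le2\eta Y\sqrt{\kappa\tau}=\frac{\sqrt\kappa}2 .
\]
The final wealths $W_j=\prod_t(1+\rho_{t,j})$ are positive. Let $\overline W$ be their average. Using $\ln(1+z)\ge z-z^2$ for $|z|\le1/2$, $W_j\le N\overline W$, $\ln N\le\kappa\ln2$ and $\kappa\ge3$, we obtain
\[
\eta\|S_j\|\le\ln\overline W+\ln N+\frac\kappa4+\frac{\sqrt\kappa}2\le\ln\overline W+\frac{5\kappa}4 .
\]
The quantity $g_t\langle w_t,r_t\rangle$ is $b$ times the increment of the average wealth in round $t$. So $\sum_tg_t\langle w_t,r_t\rangle=b(\overline W-1)$. Put $s=U/Y$ and $p=8s/\kappa$. Then $\|u\|_1/\eta=bp$, and
\[
\sum_tg_t\langle u-w_t,r_t\rangle\le\|u\|_1\max_j\|S_j\|-b(\overline W-1)\le b\big(1+10s+p\ln\overline W-\overline W\big).
\]
Since $p\le8s/3\le es$ and $\ln z\le(2/e)\sqrt z$, we have $p\ln\overline W-\overline W\le p\ln(p/e)\le2s^{3/2}$, with the convention $0\ln0=0$. By (\ref{eq:reduction}) and $s\le(1+2s^{3/2})/3$, the regret is at most
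\[
b(6+20s+4s^{3/2})\le18b(1+s^{3/2})=18\,\ell\,\psi(Y,U).\qedhere
\]
\end{proof}

The next lemma shows that the algorithm halts only if some mixture of the kernels has a large log-determinant. In it, $\Gamma_T$ is computed from the Gram matrices $K_j=(\langle\phi_{s,j},\phi_{t,j}\rangle)_{s,t\le T}$.

\begin{lemma}\label{lem:4}
If $\RS(\ell,\lambda)$ halts within $T$ rounds, then $\Gamma_T(\lambda)>\ell/12$.
\end{lemma}
\begin{proof}
Let $\nu^*$ and $Z^*$ be the final weights and the final list, and let $F$ be the list of all processed vectors $\phi_t$. Put $L=\ln\det(I+G_{\nu^*}(F))$. Since $\sum_j\nu_j^*\le1/\lambda$, we have $L\le\Gamma_T(\lambda)$. So we may assume that $L\le\ell$.

Consider the potential $\Psi=\ln\det(I+G_\nu(Z))$, which is initially zero. Let $Z^-$ be the list before $\phi_t$ is appended. By Cramer's rule,
\[
1-h_t=\frac{\det(I+G_{\nu_t}(Z^-))}{\det(I+G_{\nu_t}(Z))}.
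\]
The weights never decrease. Hence step 1 increases $\Psi$ by at least $-\ln(1-h_t)\ge h_t$. A compression replaces each $\sigma_i$ by $\max(\sigma_i-\delta,0)$, so it decreases $\Psi$ by at most $8\ell\delta$. Therefore
\begin{equation}\label{eq:hsum}
\sum_th_t\le\ln\det(I+G_{\nu^*}(Z^*))+8\ell\sum\delta,
\end{equation}
where the last sum is over all compressions.

We estimate both terms using the final weights. For $z\in E$ put $\bar z=(\sqrt{\nu^*_j}\,z_j)_{j\le N}$, and for a list $Z$ put $\Sigma(Z)=\sum_i\bar z_i\otimes\bar z_i$. This finite rank operator has the same non-zero eigenvalues as $G_{\nu^*}(Z)$. At a compression let $Q'$ have the rows $\sqrt{1-\theta_i}\,\xi_i^\top$, $i\le8\ell$. Then $Q^\top Q+Q'^\top Q'=I$, so $\Sigma(Z)=\Sigma(QZ)+\Sigma(Q'Z)$. It follows that
\begin{equation}\label{eq:cov}
\Sigma(F)=\Sigma(Z^*)+\sum_{\text{compressions}}\Sigma(Q'Z).
\end{equation}
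In particular, the first term on the right-hand side of (\ref{eq:hsum}) is at most $L$.

Let $P$ be the spectral projector of $\Sigma(F)$ for the eigenvalues greater than $1$. Since $\min(1,z)\le\frac32\ln(1+z)$ for $z\ge0$,
\[
\operatorname{rank}P\le\tfrac32L\le\tfrac32\ell,\qquad \tr\big((I-P)\Sigma(F)\big)\le\tfrac32L .
\]
At a compression with current weights $\nu$ we have
\[
G_{\nu^*}(Q'Z)\succeq G_\nu(Q'Z)=\operatorname{diag}\big(\min(\sigma_i,\delta)\big),
\]
and the first $4\ell$ diagonal entries equal $\delta$. Thus, if $\delta>0$, then $\Sigma(Q'Z)\succeq\delta\Pi$ for an orthogonal projector $\Pi$ of rank $4\ell$, and
\[
\tr\big((I-P)\Sigma(Q'Z)\big)\ge\delta(4\ell-\operatorname{rank}P)\ge\tfrac52\ell\delta .
\]
By (\ref{eq:cov}), $\frac52\ell\sum\delta\le\frac32L$. Now (\ref{eq:hsum}) gives $\sum_th_t\le6L$. Since the algorithm has halted, $\sum_th_t>\ell-1\ge\ell/2$. Hence $L>\ell/12$.
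\end{proof}

Let us first use the exact features $\phi_{t,j}=k_j(x_t,\cdot)\in E_j=\cH_j$. Fix $a>0$ and put
\[
\lambda_\ell=a\ell/\kappa^2 .
\]
Start with $\RS(2,\lambda_2)$. Whenever $\RS(\ell,\lambda_\ell)$ halts, start a fresh copy of $\RS(2\ell,\lambda_{2\ell})$ in the next round.

\begin{theorem}\label{th:1}
For arbitrary kernels, every $T$, every sequence $(x_t,y_t)\in\mathcal X\times[-Y,Y]$ and every $f\in\cH$, this algorithm satisfies
\begin{equation}\label{eq:th1}
\Reg_T(f)\le864\,\psi\big(Y,\sqrt a\|f\|_1\big)D_T(a)\le C\big(Y^2+a\|f\|_1^2\big)D_T(a).
\end{equation}
In particular, for $a=Y^2/R^2$ its regret against every $f$ with $\|f\|_1\le R$ is bounded by (\ref{eq:main}). The number of operations and kernel evaluations is polynomial in $N$ and $T$.
\end{theorem}
\begin{proof}
Choose $\lambda$ with $\lambda\kappa^2/a+\Gamma_T(\lambda)\le D_T(a)$. If $\ell\ge12D_T(a)$, then $\lambda_\ell\ge\lambda$ and $\Gamma_T(\lambda_\ell)\le D_T(a)\le\ell/12$. The same bound holds for any subsequence of the inputs. By Lemma \ref{lem:4}, the copy with such $\ell$ does not halt. So the last value of $\ell$ is at most $24D_T(a)$, and the sum of all used values is at most $48D_T(a)$.

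For a decomposition $f=\sum_jf_j$ put $u=(f_1,\dots,f_N)$. Then $\langle u,\phi_t\rangle=f(x_t)$. Lemma \ref{lem:3} applies to each copy with $U=\sqrt a\|u\|_1$. Summing over the copies and taking the infimum over the decompositions, we get (\ref{eq:th1}).

All vectors $z_i$ and $r_t$ are linear combinations of $\phi_1,\dots,\phi_t$, and $v_j$ is a linear combination of $\phi_{1,j},\dots,\phi_{t,j}$. If the coefficients are stored, then all inner products are computed from $K_1,\dots,K_N$ in polynomial time. There are at most $T$ copies, each makes at most $2N$ doublings, and no list is longer than $T$.
\end{proof}

This algorithm is deterministic and does not use $T$. So Theorem \ref{th:1} holds at all times, even if the data are chosen in response to the predictions.

To reduce the cost, let the kernels have the form (\ref{eq:bochner}), and let $T\ge2$ be known. Put
\[
\overline\ell=24\big(1+2\kappa\sqrt{T/a}\big)+12\kappa^2\ln(NT)+d .
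\]
We use the following procedure:
\begin{itemize}
\item for each power of two $\ell$ with $d<\ell\le2\overline\ell$, draw $m_\ell=\lceil T/(a\ell)\rceil$ frequencies per kernel and run $\RS(\ell,\lambda_\ell)$ on the features $\phi_{t,j}=\Phi_j(x_t)$; after halting, this expert predicts $0$;
\item merge the experts by the EWA forecaster with the initial weights $\pi_\ell=1/\ell$.
\end{itemize}
An expert that aims at a small regret needs many features but only a short list. The product $m_\ell\ell$, which governs the cost, is of order $T$ for all experts.

\begin{theorem}\label{th:2}
For every fixed sequence $(x_t,y_t)\in\mathbb R^d\times[-Y,Y]$ and every $f\in\cH$, this procedure satisfies
\begin{equation}\label{eq:th2}
\E\Reg_T(f)\le C\big(Y^2+a\|f\|_1^2\big)\big(D_T(a)+\kappa^2\ln(NT)+d\big).
\end{equation}
If $a$ is fixed, $N\le T$ and $d=O(\sqrt T)$, then its memory and its amortized time per round are $O(NT\ln T)$.
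\end{theorem}
\begin{proof}
Let $\ell$ be the least power of two such that
\[
\ell\ge24D_T(a)+12\kappa^2\ln(NT)+d .
\]
By (\ref{eq:worst}), it is the parameter of one of the experts. As in the previous proof, $\Gamma_T(\lambda_\ell)\le D_T(a)$. Also $\lambda_\ell m_\ell\ge T/\kappa^2$. By Lemma \ref{lem:1}(ii), with probability at least $1-1/T$,
\[
\widehat\Gamma_T(\lambda_\ell)\le2D_T(a)+\kappa^2\ln(NT)\le\ell/12 .
\]
On this event the expert does not halt, by Lemma \ref{lem:4}.

For later use we let the procedure run on an arbitrary fixed interval $J\subset\{1,\dots,T\}$, with the same parameters. The last conclusion remains valid. Fix a decomposition of $f$, and take $R$ and $\widehat u$ from Lemma \ref{lem:1}(i). On the above event Lemma \ref{lem:3} applies with $u=\widehat u$. Outside it, the loss of the expert is at most $4Y^2T$. So its expected loss is at most
\[
\E\sum_{t\in J}(y_t-\langle\widehat u,\phi_t\rangle)^2+18\ell\,\E\psi(Y,\sqrt a\|\widehat u\|_1)+4Y^2 .
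\]
By Lemma \ref{lem:1}(i), the first term is at most $\sum_{t\in J}(y_t-f(x_t))^2+|J|R^2/m_\ell$. By the same lemma and the Jensen inequality, $\E\|\widehat u\|_1^{3/2}\le R^{3/2}$. According to (\ref{eq:ewa}), merging adds at most $8Y^2\ln\ell\le3Y^2\ell$. Taking the infimum over the decompositions, we bound the expected regret on $J$ by
\begin{equation}\label{eq:interval}
23\,\ell\,\psi\big(Y,\sqrt a\|f\|_1\big)+\frac{|J|}T\,a\ell\|f\|_1^2 .
\end{equation}
For $J=\{1,\dots,T\}$ this gives (\ref{eq:th2}).

Let us count the operations of any one expert, writing $m=m_\ell$. Under the stated assumptions $d<\ell=O(\kappa\sqrt T)$. Hence $m\ell=O(T)$, $\ell^2=O(NT)$ and $\ell^3=O(T^2)$. The frequencies, the list, and the matrices $G_\nu(Z)$ and $(I+G_\nu(Z))^{-1}$ occupy $O(Nm\ell+\ell^2)=O(NT)$ memory. The time splits into three parts.
\begin{itemize}
\item A round without doublings or compression takes $O(Nm\ell+\ell^2)=O(NT)$ operations, if the inverse matrix is extended by the block inversion formula.
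\item A compression takes $O(Nm\ell^2+\ell^3)$ operations and is preceded by at least $4\ell$ rounds without one. This is $O(NT)$ per round.
\item A doubling requires computing $G_j(Z)$, the new inverse and the new residual, which takes $O(m\ell^2+\ell^3+Nm\ell)=O(T^2)$ operations. There are at most $2N$ doublings, so this is again $O(NT)$ per round.
\end{itemize}
It remains to note that there are $O(\ln T)$ experts.
\end{proof}

If an upper bound on $D_T(a)$, not exceeding (\ref{eq:worst}), is known, then a single expert attains (\ref{eq:th2}) with this bound in place of $D_T(a)$. The cost is then $O(NT)$, as for VAW$^2$.

The VAW$^2$ algorithm needs neither $R$ nor $Y$. With $a=1$ our algorithms do not use $R$. The knowledge of $Y$ can be removed by adaptive clipping, in the spirit of \cite{Gerchinovitz}. Keep a level $\widehat Y$, initially zero, and predict $0$ as long as $\widehat Y=0$. Whenever $|y_t|>\widehat Y$, set $\widehat Y=2^{\lceil\log_2|y_t|\rceil}$ and restart the algorithm in the next round with $\widehat Y$ in place of $Y$.

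\begin{theorem}\label{th:3}
With these restarts, the final bound in (\ref{eq:th1}) and the bound (\ref{eq:th2}) hold for $Y=\max_{t\le T}|y_t|$, with a larger absolute constant $C$.
\end{theorem}
\begin{proof}
The positive levels are distinct powers of two smaller than $2Y$. Summing geometric series over these levels, we get
\[
\sum\widehat Y^2\le\tfrac{16}3Y^2,\qquad \sum\psi(\widehat Y,U)\le6\psi(Y,U).
\]
A round that raises the level to $\widehat Y$ has loss at most $4\widehat Y^2$. So such rounds contribute at most $22Y^2$ to the regret. The other rounds form disjoint intervals, one for each level, which depend only on the labels. At level zero the loss vanishes. On the remaining intervals apply the first inequality in (\ref{eq:th1}), or the bound (\ref{eq:interval}), with $\widehat Y$ in place of $Y$. Neither $D_T(a)$ nor the value of $\ell$ in (\ref{eq:interval}) depends on the level. Summation completes the proof.
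\end{proof}

The restarts multiply the bound on the total time by at most $2+\log_2(Y/|y'|)$, where $y'$ is the first non-zero label.

Let us compare these results with \cite[Theorem 2]{RG}, taking $a=1$. For fixed $N$ and $d$, inequality (\ref{eq:worst}) turns (\ref{eq:th2}) into $O((Y^2+R^2)\sqrt T)$ for all $f$ with $\|f\|_1\le R$. So even without any eigenvalue decay the factor $\ln T$ disappears, and the comparator class is larger. The main gain comes when $D_T(a)$ is polynomially smaller than $\sqrt T$, as in the next section.

In two situations earlier bounds can be smaller. If $N$ is large and the spectra are flat, then (\ref{eq:worst}) gives $\sqrt T\ln N$, whereas mirror descent gives $\sqrt{T\ln N}$. If the comparator belongs to one space $\cH_j$ whose kernel is much smoother than the others, then (\ref{eq:vaw}) for $k_j$ is smaller. By (\ref{eq:ewa}), our forecaster can be merged with the clipped version of any other forecaster for an additional $8Y^2\ln2$, which retains the better of the two guarantees.

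\section{Examples and lower bounds}\label{sec:4}
We will estimate $\Gamma_T$ by the following standard device.

\begin{lemma}\label{lem:5}
Let $K\succeq0$ have the eigenvalues $\sigma_1\ge\sigma_2\ge\dots$, and let $p>1$. If $\sum_{i>q}\sigma_i\le M(q+1)^{1-p}$ for all integers $q\ge0$, then $\ln\det(I+K/\lambda)\le C_p(M/\lambda)^{1/p}$, where $C_p$ depends only on $p$.
\end{lemma}
\begin{proof}
We have $\sigma_i\le(2/i)\sum_{i'>\lfloor i/2\rfloor}\sigma_{i'}\le2^pMi^{-p}$. Hence
\[
\sum_i\ln\Big(1+\frac{\sigma_i}\lambda\Big)\le\int_0^\infty\ln\Big(1+\frac{2^pM}{\lambda z^p}\Big)dz=2\Big(\frac M\lambda\Big)^{1/p}\int_0^\infty\ln(1+z^{-p})\,dz.\qedhere
\]
\end{proof}

To check the assumption, recall that $\sum_{i>q}\sigma_i\le\tr((I-P)K)$ for every orthogonal projector $P$ of rank at most $q$. In both examples $a=R=Y=1$.

\begin{example}
Let $x_t\in[0,1]^d$, and let the kernels (\ref{eq:bochner}) satisfy $\int\|\omega\|^{2s}\Lambda_j(d\omega)\le M$ for some $s>0$. The constants in this example depend only on $d,s,M$. Split the cube into $n^d$ equal cubes. The piecewise polynomials of degree less than $\lceil s\rceil$ form a space of dimension $O(n^d)$. Using either Taylor polynomials or zero, they approximate both components of $\zeta(\cdot;\omega)$ with uniform error at most
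\[
\min\big\{1,(\sqrt d\|\omega\|/n)^{\lceil s\rceil}\big\}\le(\sqrt d\|\omega\|/n)^s .
\]
Let $P$ project $\mathbb R^T$ onto the vectors of values of these piecewise polynomials at $x_1,\dots,x_T$. By (\ref{eq:bochner}), $\tr((I-P)K_\mu)\le2d^sMTn^{-2s}$ for all $\mu\in\Delta$. For small $q$ we use $\tr K_\mu=T$. Lemma \ref{lem:5} with $p=1+2s/d$ gives $\Gamma_T(\lambda)=O((T/\lambda)^{d/(d+2s)})$. By Theorem \ref{th:1}, the regret against all mixtures is
\[
O\Big(\big(T\ln^2(2N)\big)^{\frac d{2d+2s}}\Big).
\]
For $N\le T$, Theorem \ref{th:2} gives the same order. The exponent is always less than $1/2$. Gaussian kernels admit any $s$, and Laplacian kernels admit any $s<1/2$, so the example covers the dictionary used in the experiments of \cite{RG}. With the same estimate of $\Gamma_T$, the bound for the averaged kernel is of order $(TN)^{d/(2d+2s)}$.
\end{example}

\begin{example}
Consider the additive model on $[0,1]^N$ with $k_j(x,x')=\exp(-|x^{(j)}-x'^{(j)}|)$, where $x^{(j)}$ is the $j$-th coordinate. Split $[0,1]$ into $q$ equal intervals. Each $k_j(x,\cdot)$ is within squared distance $1/q$ in $\cH_j$ of the kernel section at the midpoint of one of them. The matrix $K_j$ has the same non-zero eigenvalues as $\sum_tk_j(x_t,\cdot)\otimes k_j(x_t,\cdot)$. Hence they satisfy $\sum_{i>q}\sigma_i\le T/q$. By Lemma \ref{lem:5} and the subadditivity of $K\mapsto\ln\det(I+K)$,
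\[
\Gamma_T(\lambda)\le C\max_{\mu\in\Delta}\sum_j\sqrt{\mu_jT/\lambda}=C\sqrt{NT/\lambda}.
\]
The regret is $O((NT\ln^2(2N))^{1/3})$. For $N=T^{1/4}$ this is $T^{5/12}$ up to logarithms, whereas the corresponding bounds for mirror descent and for the averaged kernel are both of order at least $T^{1/2}$.
\end{example}

We turn to optimality. The first result applies the usual argument with random signs (cf.\ \cite{RakhlinSridharan}) to the mixture with the largest effective dimension
\[
\mathcal E_T(\lambda)=\max_{\mu\in\Delta}\tr\big(K_\mu(K_\mu+\lambda I)^{-1}\big).
\]
For normalized kernels this function is continuous, positive and decreasing. So the equation $\lambda R^2=Y^2\mathcal E_T(\lambda)$ has a unique root $\lambda_*>0$.

\begin{theorem}\label{th:4}
Fix normalized kernels and inputs $x_1,\dots,x_T$. For every forecaster, possibly randomized and knowing the inputs in advance, there exist labels $y_t=\pm Y$ and a function $f$ with $\|f\|_1\le R$ such that $\E\Reg_T(f)\ge\frac12Y^2\mathcal E_T(\lambda_*)$. On the other hand, the bound (\ref{eq:main}) is at most
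\[
CY^2\Big(1+\kappa\ln\big(2+TR^2/Y^2\big)\,\mathcal E_T(\lambda_*)\Big).
\]
\end{theorem}
\begin{proof}
Let $\mu$ attain $\mathcal E=\mathcal E_T(\lambda_*)$, and put $H=K_\mu(K_\mu+\lambda_*I)^{-1}$. Take $y=Y\varepsilon$, where $\varepsilon$ is a vector of independent uniform signs. The expected loss of the forecaster is at least $TY^2$. Put $X=\varepsilon^\top H\varepsilon/\mathcal E$. Then $\E X=1$ and $\E X^2\le1+2\tr(H^2)/\mathcal E^2\le3$.

Let $c=(K_\mu+\lambda_*I)^{-1}y$ and $f_0=\sum_tc_tk_\mu(x_t,\cdot)$. The vector of values of $f_0$ is $Hy$, and
\[
\|f_0\|_1^2\le c^\top K_\mu c\le y^\top Hy/\lambda_*=R^2X .
\]
Put $f=\theta f_0$ with $\theta=\min(1,X^{-1/2})$. Then $\|f\|_1\le R$. Since $H^2\preceq H$,
\[
TY^2-\|y-\theta Hy\|^2\ge\theta\,y^\top Hy=Y^2\mathcal E\min(X,\sqrt X)\ge Y^2\mathcal E\,(X-X^2/6).
\]
The last step uses $z-z^3/6\le1$ for $z=\sqrt X$. The expectation of the right-hand side is at least $Y^2\mathcal E/2$. So some realization of the labels has the required property.

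For the second claim substitute $\lambda=\lambda_*/\kappa$ into (\ref{eq:main}). We have $\lambda\kappa^2R^2=\kappa Y^2\mathcal E$. The inequalities $\ln(1+\kappa z)\le\kappa\ln(1+z)$ and $\ln(1+z)\le\frac z{1+z}(1+\ln(1+z))$ give
\[
\Gamma_T(\lambda_*/\kappa)\le\kappa\big(1+\ln(1+T/\lambda_*)\big)\mathcal E .
\]
Finally, $\mathcal E\ge T/(T+\lambda_*)$, and therefore $\lambda_*\ge\min\{T,Y^2/(2R^2)\}$.
\end{proof}

In view of the rate $\sqrt{T\ln N}$ of first-order methods, one might expect $\ln(2N)$ in place of $\ln^2(2N)$ in (\ref{eq:main}). The next theorem shows that the square is necessary. The proof uses inputs that depend on past labels: it runs many binary searches with blocks of random labels, a device from \cite{BPS}.

\begin{theorem}\label{th:5}
Let $n\ge1$, $N=4^n$, $T=2n8^n$ and $R=Y=1$. There exist $N$ translation invariant kernels and a finite set $\mathcal X\subset\mathbb R^N$ with the following properties.

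(i) For all inputs from $\mathcal X$ and all $\lambda>0$ we have $\Gamma_T(\lambda)\le C\sqrt{T/\lambda}$.

(ii) For every forecaster there exist a sequence $(x_t,y_t)\in\mathcal X\times\{\pm1\}$ and a function $f$ with $\|f\|_1\le1$ such that $\E\Reg_T(f)\ge\frac14(n^2T/2)^{1/3}$.

Consequently, suppose that for every dictionary some forecaster satisfies (\ref{eq:main}) with $A_N$ in place of $\ln^2(2N)$, even with an additional term polylogarithmic in $NT$. Then $A_N=\Omega(\ln^2N)$ along $N=4^n$.
\end{theorem}
\begin{proof}
Let $\mathcal X=\{e_1,\dots,e_N\}$, $\omega_j=\pi\sum_{i\ge j}e_i$ and $k_j(x,x')=\cos\langle\omega_j,x-x'\rangle$. The function $F_j=k_j(\cdot,0)$ has norm one in $\cH_j$. We have $F_j(e_i)=1$ for $i<j$ and $F_j(e_i)=-1$ for $i\ge j$. On $\mathcal X$ the kernel equals $k_j(x,x')=F_j(x)F_j(x')$.

(i) Sort the rounds by the index of $x_t$. For $1\le q\le T$ split them into $q$ consecutive blocks of size at most $2T/q$. Let $P$ project onto the vectors that are constant on each block. The vector $(F_j(x_t))_{t\le T}$ is constant on all blocks except at most one. Hence $\tr((I-P)K_\mu)\le2T/q$ for all $\mu\in\Delta$. Apply Lemma \ref{lem:5} with $p=2$ and $M=4T$.

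(ii) Put $B=2^n$ and split the indices $1,\dots,N$ into $B$ groups of $B$ consecutive indices. In each group perform $n$ stages, starting with the interval formed by its first $B-1$ indices. At a stage, take the middle index $i$ of the current interval, and present $e_i$ exactly $2B^2$ times with independent uniform labels $\pm1$. Let $S$ be the sum of these labels. If $S\ge0$, keep the part of the interval to the right of $i$; otherwise keep the part to the left. There are $nB$ stages and $2nB^3=T$ rounds. The expected loss of the forecaster is at least $T$.

Within a group, all presented indices with $S\ge0$ lie to the left of those with $S<0$. Put $\rho=1/(2B)$. Then there is a sequence $z_1,\dots,z_N\in\{\pm\rho\}$ with at most $2B-1$ sign changes such that $z_iS=\rho|S|$ at every stage. Define
\[
f=\sum_jc_jF_j,\qquad c_1=-\frac{z_1+z_N}2,\qquad c_j=\frac{z_{j-1}-z_j}2,\quad j\ge2 .
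\]
Then $f(e_{i-1})-f(e_i)=2c_i$ and $f(e_1)+f(e_N)=-2c_1$, so $f(e_i)=z_i$ for all $i$. Also $\|f\|_1\le\sum_j|c_j|\le2B\rho=1$.

By the H\"older inequality, $\E|S|\ge(\E S^2)^{3/2}(\E S^4)^{-1/2}\ge B\sqrt{2/3}$. At each stage, the expected loss of $f$ is less than the number of rounds by
\[
2\rho\,\E|S|-2B^2\rho^2\ge\sqrt{2/3}-1/2>1/4 .
\]
So the expected regret is at least $nB/4=\frac14(n^2T/2)^{1/3}$. The data do not depend on the predictions, so the same bound holds for some fixed realization of the data.

By (i), $\inf_\lambda\{\lambda A_N+\Gamma_T(\lambda)\}\le C(A_NT)^{1/3}$. Terms polylogarithmic in $NT$ are $o(nB)$. Comparison with (ii) gives $A_N=\Omega(n^2)$.
\end{proof}

\section{Conclusion}\label{sec:5}
We have shown that an efficient online algorithm can compete with all convex combinations of $N$ kernels at the log-determinant rate of the most complex combination. Up to absolute constants, the price of not knowing the combination is the replacement of the radius $R$ by $R\ln(2N)$, and this price is unavoidable. With random features, the guarantee is available at nearly the cost of VAW$^2$. It extends the $O(T^{1/2}\ln T)$ bound of \cite{RG} to a larger comparator class and replaces it by a rate that adapts to the spectra of the kernels.

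We have not optimized the constants or tested the algorithm on data. It remains open whether the cost bound of Theorem \ref{th:2} can be achieved in every round rather than on average, and without the factor $\ln T$. Other natural questions concern general convex sets of kernel weights, and dynamic regret against a changing mixture of kernels.

\end{document}
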